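# Logarithmic Rank Laws for Maxout Units with Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rank dependence of Gaussian Maxout units whose $K$ candidates are arbitrary subset sums of a common pool of independent affine features. This class contains summed ReLU layers, top-$k$ pooling, and longest-path networks of any depth. Assume that the features are centered and have proportional covariances. Along every deterministic rectifiable path on which their variance does not vanish, the expected number of switches is at most $(\log_2K)/\pi$ times the spherical length. On a path of positive spherical length, equality holds exactly when the candidates form a box, as in a ReLU layer. On the whole input space $\mathbb R^d$, with $1\le d\le\log_2K$, the expected number of linear regions is at most $(260\log_2K/d)^d$, which is optimal up to the constant. Neither bound involves the number of features, their scales, or the pattern of sharing. In particular, a uniformly random planar projection of any 0/1 polytope with $K$ vertices has at most $2\log_2K$ vertices in expectation. The switch law follows from a sharp inequality that bounds the total visibility of pairwise ties by the entropy of the winner. This inequality allows arbitrary means, so it also gives a switch bound for fixed weights with independent Gaussian biases.

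## 1 Introduction

A Maxout unit returns the largest of $K$ affine candidates [9]. Its complexity is measured by the number of its linear regions, or by the number of times the winner changes along a path. Worst-case region counts are well understood [13], and a parallel literature studies random parameters [10, 11, 22]. For a single unit with independent candidates, the rank dependence was determined in [20]. The switch density is at most linear in $K$ under bounded bias densities, as conjectured in [10], and it has order $\sqrt{\log K}$ for iid Gaussian parameters.

Units of very large rank rarely have independent candidates. A summed layer of $N$ ReLUs is a maximum of $2^N$ subset sums. A Viterbi decoder maximizes over exponentially many paths that share edges [17]. The method of [20] does not reach these examples, because it writes the probability that a tie is visible as a product over the remaining candidates. That paper leaves open the visibility problem for dependent candidates and the extension to other upper-envelope operators. Some restriction on the dependence is needed, since correlated Gaussian candidates can produce a switch density of order $K$.

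We solve the Gaussian problem for all dependence that comes from adding up shared features. The relevant parameter is the entropy of the winning candidate: each bit permits at most $1/\pi$ expected switches per unit spherical length. The proof follows the heat flow of a single cell and charges its entropy production to its facets.

A second argument gives the global region count in every input dimension. It bounds the generating function of the conic intrinsic volumes of a cell by a power of the cell's Gaussian measure. The ReLU layer is thus exactly extremal for switches, and extremal for regions up to a universal factor per input dimension.

Heat-flow proofs of Gaussian inequalities [2, 7], Stein kernels [8, 15], and Crofton formulas [1, 19] are established tools. The contributions here are the entropy inequality, the intrinsic-volume inequality, and the rank laws that follow from them.

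## 2 Setup and main results

We first define the units and state the visibility inequality. The pathwise law, the global law, and two further results follow.

Let $f_e(x)=W_e^\top x+\beta_e$, $1\le e\le n$, be affine features on $\mathbb R^d$. Let $\mathcal S$ be any deterministic family of $K\ge2$ distinct subsets of $\{1,\dots,n\}$. The associated *shared-feature unit* of rank $K$ is
$$M_{\mathcal S}(x):=\max_{S\in\mathcal S}\sum_{e\in S}f_e(x).\tag{2.1}$$
Singletons give a unit with independent candidates, the $k$-element sets give top-$k$ pooling, and the family of all subsets gives $\sum_e\max\{0,f_e\}$.

**Definition 2.1 (Switches and regions).** Let $\gamma:[0,L]\to\mathbb R^d$ be a deterministic rectifiable path, parameterized by arclength. As in [20], $\mathrm{kt}^\gamma_{\mathcal S}$ counts the times $s\in(0,L)$ at which exactly two candidates attain the maximum and their difference changes sign. The region count $R_{\mathcal S}$ is the number of candidates that are the unique maximizer at some $x\in\mathbb R^d$.

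In the *centered Gaussian model*, the features are independent and
$$(W_e,\beta_e)\sim N(0,\sigma_e^2\,\Omega),\qquad \sigma_e>0,\quad 0\ne\Omega\succeq0.\tag{2.2}$$
The scales $\sigma_e$ are arbitrary. We encode a candidate by the point $t_S:=(\sigma_e\mathbf 1_{\{e\in S\}})_{e\le n}\in\mathbb R^n$. Following [20], put $q_x=(x,1)$ and $\Psi_\Omega(x)=\Omega^{1/2}q_x/\|\Omega^{1/2}q_x\|$ wherever the denominator is nonzero.

**Problem 2.2 (Rank laws under feature sharing).** How large can the expected switch density and region count be in model (2.2), uniformly over $n$, the scales, and all families of size $K$?

The visibility inequality holds for a wider class of scores. Call a Gaussian vector $(Y_1,\dots,Y_K)$, with arbitrary mean, *non-obtuse* if
$$\operatorname{Var}(Y_i-Y_j)>0\quad(i\ne j),\qquad \operatorname{Cov}(Y_j-Y_i,\,Y_k-Y_i)\ge0\quad\text{for all }i,j,k.\tag{2.3}$$
Define the visibility of a pair, the winning probabilities, and the entropy of the winner by
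$$V_{ij}:=\mathbb P\Big[Y_i=\max_kY_k\ \Big|\ Y_i=Y_j\Big],\qquad p_i:=\mathbb P\Big[Y_i=\max_kY_k\Big],\qquad H:=\sum_ip_i\log_2\frac1{p_i}.\tag{2.4}$$
The conditioning is by Gaussian regression. Let $h$ be the binary entropy function in bits.

**Theorem 2.3 (Sharp visibility inequality for dependent candidates).** *Every non-obtuse Gaussian vector satisfies*
$$\sum_{i<j}h\big(\mathbb P[Y_i>Y_j]\big)\,V_{ij}\le H.\tag{2.5}$$
*In particular, if the means are equal, then $\sum_{i<j}V_{ij}\le H\le\log_2K$. Equality holds in (2.5) when the scores are all the subset sums of independent nondegenerate Gaussian variables.*

Throughout, $G$ is a standard Gaussian vector. The scores $\langle t_S,G\rangle$ are non-obtuse by Lemma 3.1 below. Write $V_{\mathcal S}$ for the sum of their visibilities over unordered pairs, and $H_{\mathcal S}$ for their entropy.

**Theorem 2.4 (Sharp logarithmic switch law).** *In model (2.2), suppose that $q_{\gamma(s)}^\top\Omega q_{\gamma(s)}>0$ for all $s$. Then*
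$$\mathbb E\,\mathrm{kt}^\gamma_{\mathcal S}=\frac{V_{\mathcal S}}\pi\operatorname{Len}_{\mathbb S^d}(\Psi_\Omega\circ\gamma),\qquad \boxed{V_{\mathcal S}\le H_{\mathcal S}\le\log_2K.}\tag{2.6}$$
*Moreover, $V_{\mathcal S}=\log_2K$ if and only if the points $t_S$ are the vertices of a rectangular box.*

In the equality case, $M_{\mathcal S}$ is an affine function plus $\log_2K$ independent ReLUs. The next theorem extends the comparison with a ReLU layer from paths to the whole input space.

**Theorem 2.5 (Region law in every dimension).** *In model (2.2), let $K\le2^N$ and $1\le d\le N$. Then*
$$\boxed{\mathbb E R_{\mathcal S}\le\Big(\frac{260\,N}{d}\Big)^{d}.}\tag{2.7}$$
*If $N$ is an integer and $\Omega$ is nonsingular, the family of all subsets of $N$ features has almost surely $\sum_{j\le d}\binom Nj\ge(N/d)^d$ regions.*

For fixed $\varepsilon>0$, such a unit therefore needs input dimension of order at least $\log K$ to use $K^\varepsilon$ of its candidates on average. Both laws can also be stated for polytopes.

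**Corollary 2.6 (Random projections of 0/1 polytopes).** *Let $P$ be the convex hull of $K\ge2$ points of $\{0,1\}^n$, where $n\ge2$. Let $f_0(P,m)$ count the vertices of its orthogonal projection onto a uniformly random $m$-dimensional subspace. Then*
$$\mathbb Ef_0(P,2)\le2\log_2K,\tag{2.8}$$
*with equality if and only if $P$ is a rectangular box. For $2\le m\le1+\log_2K$ and $m\le n$,*
$$\mathbb Ef_0(P,m)\le2\Big(\frac{260\log_2K}{m-1}\Big)^{m-1}.\tag{2.9}$$

Since Theorem 2.3 allows unequal means, it also applies when the weights have been fixed, for example by training, and only the biases are random. Write $S\sim S'$ if $t_S$ and $t_{S'}$ span an edge of $\operatorname{conv}\{t_S:S\in\mathcal S\}$, and put $W_S=\sum_{e\in S}W_e$.

**Theorem 2.7 (Fixed weights and Gaussian biases).** *Let the $W_e$ be deterministic, and let the $\beta_e\sim N(\mu_e,\sigma_e^2)$ be independent, with $\sigma_e>0$. Let $H(s)\le\log_2K$ be the entropy of the winner at $\gamma(s)$. Then*
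$$\mathbb E\,\mathrm{kt}^\gamma_{\mathcal S}\le\frac1{\sqrt{2\pi}}\int_0^LH(s)\,\max_{S\sim S'}\frac{|(W_S-W_{S'})^\top\dot\gamma(s)|}{\|t_S-t_{S'}\|}\,ds.\tag{2.10}$$
*The constant is optimal for every $K$ that is a power of two.*

Sections 3–5 prove the pathwise results. Section 6 proves Theorem 2.5 and uses only Lemma 3.1 from those sections.

## 3 Visible-crossing formulas

This section records the sign pattern created by feature sharing and reduces switch counts to visibilities. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 3.1 (Orthant property).** *For each $S\in\mathcal S$, the vectors $t_{S'}-t_S$, $S'\in\mathcal S$, lie in one closed orthant. In particular, their inner products are nonnegative.*

*Proof.* Their coordinates are nonpositive on $S$ and nonnegative off $S$. $\square$

Any Gaussian vector can be written as $Y_i=m_i+\langle t_i,G\rangle$. Condition (2.3) says that the points $t_i$ are distinct and determine no obtuse angle. Hence no three of them are collinear. For $i\ne j$, put
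$$n_{ij}:=\frac{t_j-t_i}{\|t_j-t_i\|},\qquad b_{ij}:=\frac{m_i-m_j}{\|t_j-t_i\|}.\tag{3.1}$$
Candidate $i$ attains the maximum exactly when $G$ lies in the cell
$$C_i:=\{y:\langle n_{ij},y\rangle\le b_{ij}\text{ for all }j\ne i\}.\tag{3.2}$$
If $\pi_{ij}$ is the orthogonal projection onto $n_{ij}^\perp$, then $V_{ij}=\mathbb P[b_{ij}n_{ij}+\pi_{ij}G\in C_i]$.

**Lemma 3.2 (Crossing formulas).** *Let $t_1,\dots,t_K\in\mathbb R^n$ be distinct, with no three collinear.*

*(a) Let $Z$ be an $n\times m$ standard Gaussian matrix, $m\ge2$, and let $\psi:[0,L]\to\mathbb S^{m-1}$ be absolutely continuous. The expected number of switches of $\max_i\langle t_i,Z\psi(s)\rangle$ is $\pi^{-1}\operatorname{Len}(\psi)\sum_{i<j}V_{ij}$, with visibilities computed at zero means.*

*(b) Let $m_i(s)$ be deterministic Lipschitz functions. The expected number of switches of $\max_i\{m_i(s)+\langle t_i,G\rangle\}$ is at most*
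$$\sum_{i<j}\int_0^L\phi(b_{ij}(s))\,|b_{ij}'(s)|\,V_{ij}(s)\,ds.\tag{3.3}$$

*Proof.* We adapt the marked-crossing argument of [20], splitting the Gaussian parameters along the normal of each pair.

For (a), the vector $Z^\top n_{ij}$ is standard Gaussian and independent of $\pi_{ij}Z$. The pair ties at the zeros of $\langle Z^\top n_{ij},\psi(s)\rangle$. By the spherical Crofton formula ([19]; see [20, Lemma 6.1]), these zeros are almost surely finite in number, interior, and transverse, and their expected number is $\operatorname{Len}(\psi)/\pi$.

Condition on $Z^\top n_{ij}$. At each zero, $Z\psi(s)=\pi_{ij}Z\psi(s)$ is standard Gaussian on $n_{ij}^\perp$, so the tie is visible with probability $V_{ij}$. A third candidate $k$ joins the tie with probability zero, because $\pi_{ij}(t_k-t_i)\ne0$. Summing over zeros and pairs proves (a).

For (b), the pair ties when $b_{ij}(s)=\langle n_{ij},G\rangle$. Since $\pi_{ij}G$ is independent of $\langle n_{ij},G\rangle$, the expected number of visible ties is
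$$\int_{\mathbb R}\phi(y)\sum_{s:\,b_{ij}(s)=y}V_{ij}(s)\,dy.$$
The one-dimensional area formula turns this into the summand in (3.3). Every switch is a visible tie. $\square$

## 4 Sharp visibility inequalities

We prove the entropy bound for one cell and then sum over the cells. Put $\eta(u)=u\ln(1/u)$, with $\eta(0)=0$.

**Lemma 4.1 (Entropy inequality for one cell).** *Let $n_1,\dots,n_r$ be distinct unit vectors with $\langle n_i,n_j\rangle\ge0$. Let $b_1,\dots,b_r\in\mathbb R$, and let $C=\{y:\langle n_i,y\rangle\le b_i\text{ for all }i\}$. With $\pi_i$ the orthogonal projection onto $n_i^\perp$, put $p=\mathbb P[G\in C]$ and $w_i=\mathbb P[b_in_i+\pi_iG\in C]$. Then*
$$\sum_{i=1}^rw_i\,\eta(\Phi(b_i))\le\eta(p).\tag{4.1}$$
*Equality holds if and only if the facet normals of $C$, that is, the $n_i$ with $w_i>0$, are mutually orthogonal.*

*Proof.* We express $\eta(p)$ as an integral along the heat flow and compare the contribution of each facet with that of a half-space.

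The set $C$ has nonempty interior, since $-a\sum_in_i$ satisfies every constraint strictly for large $a$. For $0<s\le1$, define
$$p_s(x):=\mathbb P[x+\sqrt s\,G\in C]>0,\qquad B_s:=\sqrt{1-s}\,G',$$
where $G'$ is an independent standard Gaussian vector. Since $\partial_sp_s=\frac12\Delta p_s$ and $\eta''(u)=-1/u$,
$$\frac d{ds}\mathbb E\,\eta(p_s(B_s))=\frac12\,\mathbb E\frac{\|\nabla p_s\|^2}{p_s}(B_s).$$
The differentiation is justified because Cauchy–Schwarz bounds the first two spatial derivatives of $p_s$ by a constant times $\sqrt{p_s}$, locally uniformly in $s>0$. As $s\downarrow0$, we have $p_s(B_s)\to\mathbf 1_C(G')$ almost surely, and $\eta$ vanishes at $0$ and $1$. Hence
$$\eta(p)=\frac12\int_0^1\mathbb E\frac{\|\nabla p_s\|^2}{p_s}(B_s)\,ds.\tag{4.2}$$

Next put
$$c_{i,s}(x):=\frac{b_i-\langle n_i,x\rangle}{\sqrt s},\qquad w_{i,s}(x):=\mathbb P\big[b_in_i+\pi_i(x+\sqrt s\,G)\in C\big].$$
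The divergence theorem gives
$$-\nabla p_s=\frac1{\sqrt s}\sum_i\phi(c_{i,s})\,w_{i,s}\,n_i.\tag{4.3}$$
We claim that, for every $i$,
$$-\frac{\langle n_i,\nabla p_s\rangle}{p_s}\ge\frac1{\sqrt s}\,\frac{\phi(c_{i,s})}{\Phi(c_{i,s})}.\tag{4.4}$$
Fix $x$ and $s$, and write $G=\zeta n_i+\pi_iG$. Let $a(\zeta)$ be the conditional probability, given $\zeta$, that $x+\sqrt s\,G$ satisfies all constraints other than the $i$th. The function $a$ is nonincreasing because $\langle n_i,n_j\rangle\ge0$. Differentiating the Gaussian kernel and applying Chebyshev's association inequality, we obtain
$$\sqrt s\,\frac{\langle n_i,\nabla p_s\rangle}{p_s}=\frac{\mathbb E[\zeta\,a(\zeta)\mid\zeta\le c_{i,s}]}{\mathbb E[a(\zeta)\mid\zeta\le c_{i,s}]}\le\mathbb E[\zeta\mid\zeta\le c_{i,s}]=-\frac{\phi(c_{i,s})}{\Phi(c_{i,s})}.$$
This proves (4.4). Taking the inner product of (4.3) with $-\nabla p_s/p_s$ now yields
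$$\frac{\|\nabla p_s\|^2}{p_s}\ge\frac1s\sum_iw_{i,s}\,\frac{\phi(c_{i,s})^2}{\Phi(c_{i,s})}.\tag{4.5}$$

At $x=B_s$, the factor $w_{i,s}$ depends only on $\pi_iB_s$, while $c_{i,s}$ depends only on $\langle n_i,B_s\rangle$. They are therefore independent. Also $\mathbb Ew_{i,s}(B_s)=w_i$, since $B_s+\sqrt s\,G$ is standard Gaussian. Thus
$$\eta(p)\ge\sum_iw_i\int_0^1\frac1{2s}\,\mathbb E\frac{\phi(c_{i,s}(B_s))^2}{\Phi(c_{i,s}(B_s))}\,ds.$$
Identity (4.2), applied to the $i$th half-space alone, shows that the last integral equals $\eta(\Phi(b_i))$. This proves (4.1).

If the facet normals are orthogonal, then $p$ is the product of the corresponding $\Phi(b_i)$, and $w_i=p/\Phi(b_i)$ for each facet. Equality follows.

Conversely, suppose that equality holds. Both sides of (4.5) are continuous, so they agree everywhere, including at $(s,x)=(1,0)$. For each $i$ with $w_i>0$, the association inequality is then an equality, so $a$ is constant on $(-\infty,b_i)$. As $\zeta\to-\infty$, $a(\zeta)$ tends to the probability of the constraints whose normals are orthogonal to $n_i$. These constraints and the $i$th therefore define a polyhedron that contains $C$ and has the same Gaussian measure. It must equal $C$, so every other facet normal is orthogonal to $n_i$. $\square$

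*Proof of Theorem 2.3.* The normals of the cell $C_i$ in (3.2) have nonnegative inner products, and they are distinct because no three points are collinear. Since $\Phi(b_{ij})=\mathbb P[Y_i>Y_j]$, Lemma 4.1 gives
$$\sum_{j\ne i}V_{ij}\,\eta\big(\mathbb P[Y_i>Y_j]\big)\le\eta(p_i).$$
Sum over $i$ and use $\eta(u)+\eta(1-u)=h(u)\ln2$. For the family of all subset sums, each cell is a translated orthant, so equality holds. $\square$

To handle unequal means in (3.3), we compare the entropy weight with the Gaussian density.

**Lemma 4.2 (Entropy and density).** *For every real $b$, $\ \phi(b)\le h(\Phi(b))/\sqrt{2\pi}$.*

*Proof.* By symmetry, assume $b\ge0$. Put $\omega(t)=\ln(\Phi(t)/\Phi(-t))$. The function $\phi(t)/\Phi(-t)$ is convex on $\mathbb R$ [18], so $\omega'(t)=\phi(t)/\Phi(t)+\phi(t)/\Phi(-t)$ is even and convex. Hence $\omega'$ and $\omega(t)/t$ are nondecreasing on $(0,\infty)$. Now
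$$h(\Phi(b))\ln2=\int_b^\infty\omega(t)\phi(t)\,dt,\qquad\phi(b)=\int_b^\infty t\,\phi(t)\,dt.$$
The ratio of these integrals is nondecreasing in $b$, so it is smallest at $b=0$. $\square$

*Proof of Theorem 2.7.* Apply Lemma 3.2(b) with $m_S(s)=W_S^\top\gamma(s)+\sum_{e\in S}\mu_e$. The scores are the values of a random linear functional at the points $t_S$. If $V_{SS'}(s)>0$, some linear functional is maximized exactly at $t_S$ and $t_{S'}$, so $S\sim S'$. For such pairs, $|b_{SS'}'(s)|$ is at most the maximum in (2.10). Lemma 4.2 and Theorem 2.3 give $\sum\phi(b_{SS'})V_{SS'}\le H(s)/\sqrt{2\pi}$, which proves the bound.

For optimality, take all subsets of the $N$ features $x+\beta_e$ on $\mathbb R$, with standard normal biases. The maximum in (2.10) equals $1$. The expected count on $[-\varepsilon,\varepsilon]$ is $N(2\Phi(\varepsilon)-1)\sim2\varepsilon N/\sqrt{2\pi}$ as $\varepsilon\downarrow0$. $\square$

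## 5 Sharpness and necessity of the assumptions

We now deduce the switch law and identify its extremal families. We then show that the logarithm can fail if either the subset-sum structure or the Gaussian law is dropped.

*Proof of Theorem 2.4.* In model (2.2), the score of $S$ at $x$ can be written as
$$\langle t_S,\,Z\Omega^{1/2}q_x\rangle,\tag{5.1}$$
where $Z$ is an $n\times(d+1)$ standard Gaussian matrix. Along the path, $\|\Omega^{1/2}q_x\|$ is bounded away from zero, so $\psi=\Psi_\Omega\circ\gamma$ is Lipschitz. Dividing all scores by this norm leaves the switches unchanged. Lemma 3.2(a) and Theorem 2.3 give (2.6).

Let $P=\operatorname{conv}\{t_S:S\in\mathcal S\}$. Each $t_S$ is a vertex of $P$, its cell is the normal cone there, and the facet normals of that cone are the edge directions at $t_S$. If $P$ is a box, these directions are orthogonal and all cells have equal measure. Thus $V_{\mathcal S}=\log_2K$.

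Conversely, if $V_{\mathcal S}=\log_2K$, then Lemma 4.1 is an equality for every cell. The edges at each vertex are therefore mutually orthogonal. Hence $P$ is simple, and any two edges at a vertex span a two-dimensional face, which must be a rectangle. Adjacent vertices consequently have the same edge directions up to sign. Since the graph of $P$ is connected, all edges are parallel to one orthogonal frame. Each facet is then normal to a vector of that frame, so $P$ is a box. $\square$

Logarithmic growth is not confined to product families. For the $K$ initial segments of $K-1$ identically distributed features, Baxter's formula for the convex hull of a planar random walk [3] gives $V_{\mathcal S}=\sum_{j<K}1/j$. For iid candidates, [20] gives the smaller value $V_{\mathcal S}\sim\sqrt{2\pi\ln K}$.

**Proposition 5.1 (Real coefficients give linear growth).** *Let $f_1,f_2$ follow (2.2) with unit scales, and let $0<\theta_1<\dots<\theta_K<\pi/2$. The unit with candidates $f_1\cos\theta_j+f_2\sin\theta_j$ has $K/(2\pi)$ expected switches per unit spherical length.*

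*Proof.* By Lemma 3.2(a), the rate does not depend on the spherical curve, so we compute it on the unit circle. The points $t_j=(\cos\theta_j,\sin\theta_j)$ are in convex position, and they remain so under the almost surely invertible $2\times2$ matrix $Z^\top$. One turn therefore produces exactly $K$ switches. $\square$

The scores in this example are positively correlated, so positive correlation cannot replace (2.3). The Gaussian law cannot be replaced by a bounded-density assumption either. With uniform features, singletons already give a switch density of order $K$ on short segments [20, Corollary 2.5].

## 6 Global region counts and conic geometry

This section bounds the probability that a given candidate wins somewhere in $\mathbb R^d$. We reduce the question to conic intrinsic volumes and then estimate their generating function.

Let $T\subset\mathbb R^n$ be a polyhedral cone with polar $T^\circ$, and let $\Pi$ be the Euclidean projection onto $T$. The intrinsic volume $v_j(T)$ is the probability that $\Pi G$ lies in the relative interior of a $j$-dimensional face. We use the following standard facts [1, 12].

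1. The map $\Pi$ is the gradient of the convex function $\frac12\|\Pi x\|^2=\frac12\operatorname{dist}(x,T^\circ)^2$. Its derivative $J(x)$ is an orthogonal projection for almost every $x$. Moreover, $\langle x,y\rangle\le\langle\Pi x,y\rangle$ for $y\in T$, with equality for $y=\Pi x$.
2. Given that the face has dimension $j$, the variable $\|\Pi G\|^2$ has the $\chi^2_j$ law.
3. If $T$ is not a subspace and $E$ is a uniformly random subspace of dimension $1\le m<n$, then the conic Crofton formula gives
$$\mathbb P[E\cap T^\circ\ne\{0\}]=2\big(v_{m-1}(T)+v_{m-3}(T)+\cdots\big).\tag{6.1}$$

Let $T_S$ be the cone generated by the vectors $t_{S'}-t_S$. Its polar is the cell of $S$, and $v_0(T_S)$ is the winning probability $p_S$.

**Lemma 6.1 (Regions and intrinsic volumes).** *In model (2.2),*
$$\mathbb ER_{\mathcal S}\le\sum_{S\in\mathcal S}\sum_{j=0}^dv_j(T_S).\tag{6.2}$$

*Proof.* Adding unused features changes neither side, so assume $n>d+1$. By (5.1), candidate $S$ wins uniquely at $x$ exactly when $\Omega^{1/2}q_x$ lies in the open convex cone $O=Z^{-1}(\operatorname{int}T_S^\circ)$.

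The vectors $\Omega^{1/2}q_x$ lie in a fixed closed half-space of $\mathbb R^{d+1}$ bounded by a linear hyperplane $E_0$. If $\Omega$ is singular, they lie in $E_0$ itself. Let $E_+$ and $E_-$ be the two closed sides of $E_0$. By convexity,
$$\mathbf 1_{\{O\cap E_+\ne\emptyset\}}+\mathbf 1_{\{O\cap E_-\ne\emptyset\}}=\mathbf 1_{\{O\ne\emptyset\}}+\mathbf 1_{\{O\cap E_0\ne\emptyset\}}.$$
The two events on the left have equal probability. The images $Z\mathbb R^{d+1}$ and $ZE_0$ are uniformly random subspaces of dimensions $d+1$ and $d$. Applying (6.1) to each bounds the probability that $S$ wins somewhere by $\sum_{j\le d}v_j(T_S)$. $\square$

For the orthant $\mathbb R^N_+$, we have $\sum_jv_jz^j=v_0(1+z)^N$ with $N=\log_2(1/v_0)$. The next proposition gives a comparable bound for every subcone of an orthant, whatever its dimension.

**Proposition 6.2 (Intrinsic volumes of a subcone of an orthant).** *Let $T$ be a polyhedral cone contained in a closed orthant, and put $p=v_0(T)$. Then*
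$$\sum_jv_j(T)\,z^j\le p^{\,1-130z},\qquad0\le z\le\tfrac12.\tag{6.3}$$

*Proof.* We write the logarithmic derivative of the left side as the trace of a matrix. Coordinatewise positivity controls its large eigenvalues, and a Gaussian comparison controls the small ones.

After reflecting coordinates, assume $T\subset\mathbb R^n_+$. Then $p>0$. Put $\ell=\ln(1/p)$ and $g(z)=\sum_jv_j(T)z^j$. Since $g(0)=p$, it suffices to prove that
$$\kappa:=\frac{z\,g'(z)}{g(z)}\le130\,z\ell,\qquad0<z\le\tfrac12.\tag{6.4}$$

*Step 1: a tilted Gaussian law.* Fix $z$ and put $\lambda=z^{-2}-1$. By fact 2, $g(z)=\mathbb E\exp(-\lambda\|\Pi G\|^2/2)$. Let $x$ be a random vector with density proportional to $e^{-F}$, where
$$F(x)=\tfrac12\|x\|^2+\tfrac\lambda2\|\Pi x\|^2.$$
Define
$$\xi:=\frac{\Pi x}z\in T,\qquad X:=z\nabla F(x),\qquad\tau:=z^2\nabla^2F(x)=z^2I+(1-z^2)J(x)\preceq I.$$
Differentiating the formula for $g$ gives $\kappa=\mathbb E\|\xi\|^2$. Fact 1 gives $\langle X,\xi\rangle=\|\xi\|^2$.

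For locally Lipschitz $f$ such that $f$ and $\nabla f$ have polynomial growth, integration by parts yields
$$\mathbb E[Xf(x)]=z\,\mathbb E\nabla f(x).\tag{6.5}$$
Put $A=\mathbb EJ(x)\succeq0$. Taking $f$ to be constant, a coordinate of $\xi$, or a coordinate of $X$, we obtain
$$\mathbb EX=0,\qquad\mathbb EX\xi^\top=A,\qquad\mathbb EXX^\top=\mathbb E\tau\preceq z^2I+A,\qquad\kappa=\operatorname{tr}A.\tag{6.6}$$

Talagrand's inequality [21] states that the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice its relative entropy. The law of $G$ conditioned on $T^\circ$ has Gaussian density ratio at most $1/p$. So does the law of $x$, since $g(z)\ge p$. Both relative entropies are therefore at most $\ell$, which gives $\mathbb E\|\Pi G\|^2\le2\ell$ and $\|\mathbb Ex\|^2\le2\ell$. Since $\mathbb EX=0$, we have $\mathbb E\xi=-z(1-z^2)^{-1}\mathbb Ex$. Thus
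$$\mathbb E\|\Pi G\|^2\le2\ell,\qquad\|\mathbb E\xi\|^2\le4z^2\ell.\tag{6.7}$$

Let $P$ be the spectral projection of $A$ onto the eigenvalues larger than $z$, and let $Q=I-P$. Write $\kappa=\kappa_++\kappa_-$, where $\kappa_+=\operatorname{tr}AP$ and $\kappa_-=\operatorname{tr}AQ$.

*Step 2: the large eigenvalues.* Put $Y=PX$ and $s_e=\sqrt{P_{ee}}$. By (6.6),
$$\kappa_+=\sum_e\mathbb E\,\xi_eY_e,\qquad\sum_es_e^2=\operatorname{tr}P\le\frac{\kappa_+}z,\qquad\mathbb E\|Y\|^2\le z^2\operatorname{tr}P+\kappa_+\le\frac32\kappa_+.$$
Applying (6.5) to $f=Y_e^3$ gives
$$\mathbb EY_e^4=3\,\mathbb E\big[(P\tau P)_{ee}Y_e^2\big]\le3s_e^2\,\mathbb EY_e^2.$$
If $s_e=0$, then $Y_e=0$. Otherwise $Y_e\le2s_e+Y_e^2/(8s_e)$. We may multiply this inequality by $\xi_e$, because $\xi_e\ge0$. Cauchy–Schwarz, first in the expectation and then in the sum over $e$, gives
$$\kappa_+\le2\sum_es_e\,\mathbb E\xi_e+\frac{\sqrt3}8\sum_e\sqrt{\mathbb E\xi_e^2\;\mathbb EY_e^2}\le\sqrt{\kappa_+}\left(\frac{2\|\mathbb E\xi\|}{\sqrt z}+\frac3{8\sqrt2}\sqrt\kappa\right).$$
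Using $(a+b)^2\le2a^2+2b^2$ and (6.7), we conclude that
$$\kappa_+\le32z\ell+\tfrac9{64}\kappa\le32z\ell+\tfrac16\kappa.\tag{6.8}$$

*Step 3: the small eigenvalues.* Let $r=\lceil1/z\rceil$, so that $1\le rz\le3/2$. Take $r$ independent copies of $x$, with associated variables $X^{(i)},\xi^{(i)},\tau^{(i)}$, and put
$$U:=\sum_{i=1}^rQX^{(i)},\qquad\Xi:=\sum_{i=1}^r\xi^{(i)}\in T,\qquad\tau_U:=\sum_{i=1}^rQ\tau^{(i)}Q.$$
Independence, (6.6), and (6.7) give
$$\mathbb E\langle U,\Xi\rangle=r\kappa_-,\qquad\mathbb E\|\Xi\|^2\le r\kappa+r^2\|\mathbb E\xi\|^2\le r\kappa+9\ell.\tag{6.9}$$

We next compare $U$ with $2G$. By the choice of $Q$, we have $\mathbb E\tau_U\preceq r(z^2+z)I\preceq3I$. The symmetric matrix $D=\tau_U-\mathbb E\tau_U$ satisfies $D\preceq I+D^2/4$. Since $J$ is an orthogonal projection, it follows that
$$\tau_U\preceq4I+\tfrac14D^2,\qquad\mathbb E\operatorname{tr}D^2\le r\,\mathbb E\operatorname{tr}J(x)^2=r\kappa.\tag{6.10}$$

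Let $\varphi$ be smooth with $0\preceq\nabla^2\varphi\preceq I$. Put $U_t=\sqrt t\,U+2\sqrt{1-t}\,G$, with $G$ independent of the copies. Apply (6.5) in each copy and Gaussian integration by parts in $G$. For $0<t<1$, this gives
$$\frac d{dt}\mathbb E\varphi(U_t)=\frac12\,\mathbb E\operatorname{tr}\big[\nabla^2\varphi(U_t)\,(\tau_U-4I)\big]\le\frac18\,\mathbb E\operatorname{tr}D^2\le\frac{r\kappa}8.$$
Thus $\mathbb E\varphi(U)\le\mathbb E\varphi(2G)+r\kappa/8$. Gaussian mollifications of $\frac12\|\Pi\cdot\|^2$ have the required Hessian bounds and converge to it uniformly. Hence, by (6.7),
$$\mathbb E\|\Pi U\|^2\le8\ell+\tfrac14r\kappa.\tag{6.11}$$

Since $\Xi\in T$, fact 1 gives $\langle U,\Xi\rangle\le\langle\Pi U,\Xi\rangle\le\|\Pi U\|^2+\frac14\|\Xi\|^2$. Equations (6.9) and (6.11) therefore yield $r\kappa_-\le11\ell+r\kappa/2$. As $1/r\le z$,
$$\kappa_-\le11z\ell+\tfrac12\kappa.\tag{6.12}$$
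Adding (6.8) and (6.12) gives $\kappa\le43z\ell+\frac23\kappa$, which proves (6.4). $\square$

*Proof of Theorem 2.5.* By Lemma 3.1, Proposition 6.2 applies to every $T_S$. Take $z=d/(130N)$. Lemma 6.1 and concavity, together with $\sum_Sp_S=1$, give
$$\mathbb ER_{\mathcal S}\le z^{-d}\sum_S\sum_jv_j(T_S)z^j\le z^{-d}\sum_Sp_S^{\,1-d/N}\le z^{-d}K^{d/N}\le\Big(\frac{260N}d\Big)^d.$$
For the family of all subsets of $N$ features, the regions are those of the arrangement of hyperplanes $\{f_e=0\}$. When $\Omega$ is nonsingular, this arrangement is almost surely in general position and has $\sum_{j\le d}\binom Nj$ regions. $\square$

## 7 Random polytopes and deep max-plus networks

We apply the two laws to projections of polytopes and to networks of arbitrary depth.

*Proof of Corollary 2.6.* Take unit scales, so that the points $t_S$ are the vertices of $P$. The column space of an $n\times m$ standard Gaussian matrix $Z$ is uniformly distributed, and $Z^\top P$ is linearly isomorphic to the projection of $P$ onto it. Distinct vertices have distinct images almost surely.

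For $m=2$, the number of vertices of $Z^\top P$ equals the number of switches along the unit circle. Lemma 3.2(a) gives $\mathbb Ef_0(P,2)=2V_{\mathcal S}$, and Theorem 2.4 gives (2.8) with its equality case.

For general $m$, every vertex of $Z^\top P$ is exposed by a direction $\pm q_x$ with $x\in\mathbb R^{m-1}$. By symmetry, $\mathbb Ef_0(P,m)\le2\,\mathbb ER_{\mathcal S}$ with $d=m-1$ and $\Omega=I$. Theorem 2.5 gives (2.9). $\square$

A *decomposable max-plus network* is a directed acyclic circuit whose inputs are the features and the constant $0$, and whose gates are binary maxima and binary sums. The two arguments of each sum must depend on disjoint sets of features. Depth and fan-out are unrestricted.

**Corollary 7.1 (Depth-free laws).** *Consider a decomposable max-plus network with $N$ maximum gates and features from (2.2). Along every path as in Theorem 2.4, its output has at most $(N/\pi)\operatorname{Len}_{\mathbb S^d}(\Psi_\Omega\circ\gamma)$ expected switches. For $1\le d\le N$, its output has at most $(260N/d)^d$ expected linear regions.*

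*Proof.* Selecting one argument at each maximum gate produces a sum of distinct features. Every selection is at most the output, and selecting the larger argument at every gate attains it. The output is therefore a unit of the form (2.1) with $K\le2^N$. It is affine if $K=1$, and otherwise Theorems 2.4 and 2.5 apply. $\square$

The rank can be much smaller than $2^N$. A directed acyclic graph on $v$ vertices, without parallel edges, has at most $2^{v-2}$ paths between two given vertices. Suppose its edge scores follow (2.2) with $d=1$ and nonsingular $\Omega$. The whole real line has spherical length $\pi$, so the best path changes at most $v-2$ times in expectation. For worst-case affine scores, it can change superpolynomially many times in $v$ [5].

## 8 Relation to prior work, limitations, and outlook

We close by comparing the results with their nearest predecessors and stating what remains outside their scope.

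The closest work is [20], which proves the spherical-length law for iid Gaussian candidates. Lemma 3.2 follows its counting method, while Theorem 2.3 replaces its product formula for visibility. Expected region bounds for general deep networks [11, 22] assume bounds on gradients and bias densities, and the Maxout bound in [22] is polynomial in the rank. Recent Kac–Rice formulas [16] treat fully connected Gaussian ReLU networks, a different architecture from (2.1).

Black and Criado [4] bound the expected size of a random planar projection of a fixed polytope by comparing its perimeter with its edge lengths. For a 0/1 polytope in $\mathbb R^n$, they obtain $O(n)$. Since $\log_2K\le n$, Corollary 2.6 gives the optimal constant in that estimate and replaces the ambient dimension by a quantity that can be arbitrarily smaller. It also identifies the extremal polytopes and treats higher-dimensional projections.

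Point sets without obtuse angles were studied by Danzer and Grünbaum [6]. The nearest probabilistic precedent that we know for Lemma 4.1 is Neeman's noise-stability theorem for nonnegatively correlated Gaussian vectors [14]. Combined with log-concavity, it gives the centered case with a larger constant. Our proof uses the semigroup method of [2, 7]. In Proposition 6.2, the identity behind $\tau$ is the Stein kernel of a gradient image, as in [8], and the interpolation is a comparison of the type in [15].

Theorems 2.4 and 2.5 require centered Gaussian features with proportional covariances. Theorem 2.7 allows arbitrary fixed weights but is only a pathwise statement. Networks that mix their features with arbitrary real coefficients are not covered, and Proposition 5.1 shows that the same laws cannot hold for all of them. We prove no concentration, and the constant $260$ is not optimized. For $K=2^N$ and $d\ge2$, we do not know whether the ReLU count $\sum_{j\le d}\binom Nj$ is the exact maximum of $\mathbb ER_{\mathcal S}$.
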